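# Stable learning of orthogonal functions in infinite-dimensional Hilbert spaces, uniformly in the number of tasks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Function estimation; Orthogonality constraints; Near-best approximation; Lipschitz retractions

## Abstract

Orthogonal functions can be learned by estimating each of them separately and then computing the nearest orthonormal system. Scampicchio, Bisiacco and Pillonetto proved that this system exists, and stated that it converges whenever the preliminary estimates do. In fact, convergence is guaranteed only if the limit is linearly independent. We remove this restriction at the price of an arbitrarily small loss in the objective. In any infinite-dimensional real Hilbert space, for any finite number $r$ of tasks and any $0<\varepsilon\le1$, we construct a deterministic estimator that returns exactly orthonormal functions whose distance from the data is within a factor $1+\varepsilon$ of the minimum. It coincides with the optimizer when all the singular values of the data are at least $\varepsilon/4$, and it is globally Lipschitz with constant $60/\varepsilon$, independently of $r$. No estimator with this accuracy has a constant below $1+2/\varepsilon$, and in finite dimension none is continuous. The order $1/\varepsilon$ is also achieved for orthogonal functions of unknown norms. For general closed convex constraints on the Gram matrix, we obtain convergence at every limit with an arbitrarily small additive loss.

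## 1. Introduction

In multi-task learning, several functions are reconstructed jointly by exploiting known relations among them. Mutual orthogonality is one such relation. It is hard to use because the feasible set is not convex, so that a small change in the data may cause a jump in the estimate.

Scampicchio, Bisiacco and Pillonetto [1] analyzed a two-step procedure for this problem. Decoupled kernel-based estimators first return $r$ functions, which are then projected onto the set of orthonormal systems of a Hilbert space. Their main theorem [1, Theorem 1] asserts that the projection exists, and that it converges as soon as the first step does.

This paper concerns the second assertion. It fails when the limiting functions are linearly dependent. That case is relevant when part of the domain is never sampled, since two orthogonal tasks may coincide on the sampled region. We show how to obtain convergence for every limit, with a linear error bound that does not deteriorate as tasks are added.

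### 1.1. Related work

**Nearest orthogonal systems.** The nearest orthonormal system is given by Löwdin's orthogonalization [2], that is, by the polar factor of the data. Existence and uniqueness in Hilbert spaces are treated in [3], also for infinite families. Other prescribed inner products are considered in [4], and a formula for two orthogonal vectors of free norms is given in [5].

**Perturbation bounds.** For two linearly independent data-sets with smallest singular values $\sigma$ and $\sigma'$, the Frobenius distance between the polar factors is at most $2/(\sigma+\sigma')$ times that between the data [6,7]. Sharp bounds involving all the singular values are obtained in [8], and operators are studied in [9]. These bounds blow up near dependent data. Their rank-deficient versions concern a partial isometry, which is not an orthonormal system.

**Selections and retractions.** Conditions under which near-best approximations can be chosen continuously are given in [10]. For one task, the feasible set is the unit sphere. In infinite dimension it is a Lipschitz retract of the ball, by results of Nowak [11] and of Benyamini and Sternfeld [12]; see [13–16] for estimates of the constant in various spaces. Applying such a retraction to each task does not make the tasks orthogonal. We are not aware of earlier deterministic retractions onto orthonormal $r$-tuples with a Lipschitz constant independent of $r$, even without any near-optimality requirement.

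### 1.2. Contribution

Let the Hilbert space be real and infinite-dimensional. For each $\delta>0$ we construct an orthonormal estimator that is Lipschitz on the whole data space, with constant $15/\delta$. Its squared distance from the data exceeds the minimum by at most $5\delta$ for each singular value below $\delta$. In particular, it is the exact optimizer when there is no such singular value. Every estimator with the latter property has Lipschitz constant at least $(\pi+1)/\delta$. Our constant is thus optimal within a factor smaller than $4$, for every $r$.

We then treat convex constraints on the Gram matrix, which include orthogonality of selected pairs, and orthogonal tasks whose norms are unknown.

The main new tool is Lemma 3. It absorbs auxiliary coordinates into the Hilbert space through an $8$-Lipschitz map that preserves all the inner products among the tasks.

### 1.3. Outline

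Section 2 states the problem and shows when exact optimizers fail to converge. The estimator is constructed in Section 3. Section 4 contains the main theorem and the lower bounds. Other orthogonality models are studied in Section 5, and Section 6 concludes.

## 2. Problem statement

Unless otherwise stated, $\mathcal H$ is an infinite-dimensional real Hilbert space, and $r\ge1$ is an integer. The symbol $\|\cdot\|$ denotes the norm of the Hilbert space at hand. Thus $\|y\|^2=\sum_i\|y_i\|^2$ on $\mathcal H^r$, and matrices carry the Frobenius norm. The Loewner order is denoted by $\preceq$.

We regard $y\in\mathcal H^r$ as a matrix with columns $y_i$, so that it can be multiplied on the right by $r\times r$ matrices. Its Gram matrix is $\mathbb K_y=[\langle y_i,y_j\rangle]$, and $|y|=\mathbb K_y^{1/2}$. It has a singular value decomposition (SVD)

$$y=\sum_{i=1}^r\sigma_i\eta_iv_i^\top,\qquad\sigma_i\ge0, \tag{1}$$

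with orthonormal $\eta_i\in\mathcal H$ and orthonormal $v_i\in\mathbb R^r$. We set

$$\|y\|_{\rm op}=\max_i\sigma_i,\qquad k_\delta(y)=\#\{i:\sigma_i<\delta\}.$$

Given preliminary estimates $y$, the problem considered in [1] is

$$\min_{f\in\mathcal D}\|f-y\|,\qquad\mathcal D=\{f\in\mathcal H^r:\mathbb K_f=I\}. \tag{2}$$

For $f\in\mathcal D$ one has $\langle f,y\rangle=\sum_i\sigma_i\langle fv_i,\eta_i\rangle\le\sum_i\sigma_i$. Hence the optimizers are the $f\in\mathcal D$ such that $fv_i=\eta_i$ whenever $\sigma_i>0$. One of them is $\sum_i\eta_iv_i^\top$, and

$$\operatorname{dist}(y,\mathcal D)^2=\sum_i(1-\sigma_i)^2. \tag{3}$$

Suppose that $y$ has $k\ge1$ null singular values. Take an orthonormal family $\{\eta_i^n\}_{i,n}$ orthogonal to the components of $y$, and let

$$y^n=y+\frac1n\sum_{i:\sigma_i=0}\eta_i^nv_i^\top .$$

Then $y^n\to y$, and each $y^n$ has a unique optimizer. These optimizers are at mutual distance $\sqrt{2k}$, so no subsequence of them converges. The convergence statement in [1, Theorem 1] therefore needs the hypothesis $\mathbb K_y\succ0$. Uniform convergence of the objectives, which is used in its proof, is not sufficient.

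To cover all limits, we have to consider near-optimizers. A map $R$ from $\mathcal H^r$ to a feasible set $\mathcal F$ is called *$\varepsilon$-optimal* if

$$\|R(y)-y\|\le(1+\varepsilon)\operatorname{dist}(y,\mathcal F)\qquad\text{for all }y\in\mathcal H^r.$$

## 3. Methodology

The estimator first makes the data well conditioned and then projects them. We begin with the projection.

### 3.1. Independent data: review of the exact optimizer

Let $\mathcal C$ be a nonempty closed convex set of positive semi-definite $r\times r$ matrices, and let

$$\mathcal D_{\mathcal C}=\{f\in\mathcal H^r:\mathbb K_f\in\mathcal C\}.$$

Problem (2) corresponds to $\mathcal C=\{I\}$. The next lemma is classical in that case. In general, it reflects the known convexity of the squared Bures–Wasserstein distance [17]. We will use the following case of Furuta's inequality [18]:

$$a\succeq b\succeq0\quad\Longrightarrow\quad(ba^2b)^{1/2}\succeq b^2. \tag{4}$$

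**Lemma 1.** *Every $x\in\mathcal H^r$ has a nearest point in $\mathcal D_{\mathcal C}$. If $\mathbb K_x\succ0$, the nearest point $f=P_{\mathcal C}(x)$ is unique. In that case, for every $\theta>0$ such that $\theta|f|\preceq|x|$,*

$$\|h-x\|^2\ge\|f-x\|^2+\theta\|h-f\|^2\qquad\text{for all }h\in\mathcal D_{\mathcal C}. \tag{5}$$

**Proof:** Fix a subspace $E$ of dimension $2r$ containing the $x_i$. For any $h$, there is a linear isometry from the span of the $x_i$ and $h_i$ into $E$ that fixes the $x_i$. It preserves $\mathbb K_h$ and $\|h-x\|$. We can thus minimize over the closed subset $\mathcal D_{\mathcal C}\cap E^r$ of a finite-dimensional space, and existence follows.

Let $\mathbb K_x\succ0$, and assume first that all the matrices in $\mathcal C$ are positive definite. Let $f$ be a nearest point and $b=|f|$. Then $U=fb^{-1}$ maximizes $\langle\cdot,xb\rangle$ over $\mathcal D$. By Section 2, $U=xb\,|xb|^{-1}$. Hence

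$$x=fA,\qquad A=b^{-1}(b|x|^2b)^{1/2}b^{-1}.$$

Applying (4) to $|x|\succeq\theta b$ gives $A\succeq\theta I$. By expanding the squares we obtain, for every $h\in\mathcal H^r$,

$$\|h-x\|^2-\|f-x\|^2=\operatorname{tr}\big[(I-A)(\mathbb K_h-\mathbb K_f)\big]+\operatorname{tr}\big[A\,\mathbb K_{h-f}\big]. \tag{6}$$

Given $h\in\mathcal D_{\mathcal C}$, the points $h_t=U((1-t)\mathbb K_f+t\mathbb K_h)^{1/2}$, $0\le t\le1$, are feasible, and $\|h_t-f\|=O(t)$. Insert $h_t$ in (6), divide by $t$ and let $t\downarrow0$. Since $f$ is optimal, the first trace in (6) is nonnegative. This proves (5).

For general $\mathcal C$ and $\tau>0$, let $f_\tau\in E^r$ be a nearest point for the constraint set $\mathcal C+\tau I$. Each $h\in\mathcal D_{\mathcal C}$ is the limit of the points $h+\sqrt\tau\,e\in\mathcal D_{\mathcal C+\tau I}$, where $e\in\mathcal D$ has components orthogonal to all the $h_i$. Thus $f_\tau$ stays bounded as $\tau\downarrow0$, and it converges along a subsequence to some $f\in\mathcal D_{\mathcal C}$.

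If $\theta|f|\preceq|x|$ and $0<\theta'<\theta$, then $\theta'|f_\tau|\preceq|x|$ eventually, because $|x|\succ0$. Passing to the limit in the case already proved, and letting $\theta'\uparrow\theta$, yields (5). Since an admissible $\theta$ exists, (5) shows that $f$ is the unique nearest point. ∎

Three consequences will be used. Let $f'=P_{\mathcal C}(x')$, with admissible constant $\theta'$. Adding the two instances of (5) gives $(\theta+\theta')\|f-f'\|^2\le2\langle f-f',x-x'\rangle$, so

$$\|f-f'\|\le\frac{2}{\theta+\theta'}\|x-x'\|. \tag{7}$$

For $\mathcal C=\{I\}$, this is the known bound recalled in Section 1.1. Next, for any $y\in\mathcal H^r$ and $h\in\mathcal D_{\mathcal C}$, (5) gives

$$\|f-y\|^2-\|h-y\|^2\le-\theta\|f-h\|^2+2\langle f-h,x-y\rangle\le\frac{\|x-y\|^2}{\theta}. \tag{8}$$

Finally, by the triangle inequality,

$$\|f-y\|\le\operatorname{dist}(y,\mathcal D_{\mathcal C})+2\|x-y\|. \tag{9}$$

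### 3.2. Arbitrary data: adding auxiliary coordinates

Small singular values can be raised by attaching a vector of $\mathbb R^r$ to each task. Define

$$(p(s),q(s))=\begin{cases}\big(\sin\frac{\pi s}2,\ \cos\frac{\pi s}2\big),&0\le s\le1,\\ (s,0),&s\ge1.\end{cases}$$

The same trigonometric profile appears in Baillon's example in metric fixed point theory, see [13]. For $y$ as in (1), set

$$p(y)=\sum_ip(\sigma_i)\eta_iv_i^\top\in\mathcal H^r,\qquad q(y)=\sum_iq(\sigma_i)v_iv_i^\top\in\mathbb R^{r\times r}.$$

These do not depend on the choice of the SVD, and

$$\mathbb K_{p(y)}+q(y)^2=\sum_i\max\{\sigma_i,1\}^2v_iv_i^\top\succeq I. \tag{10}$$

**Lemma 2.** *The map $y\mapsto(p(y),q(y))$ is Lipschitz with constant $\lambda=\sqrt{1+\pi^2/4}$.*

**Proof:** We start with scalars $a,b\ge0$, and set $\kappa=q(a)-q(b)$. Extend $p$ as an odd function and $q$ as an even one. The plane curve $(p,q)$ has speed at most $\pi/2$, so

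$$X^\pm:=\lambda^2(a\pm b)^2-(p(a)\pm p(b))^2\ge(a\pm b)^2+\kappa^2.$$

We also have $\kappa^2\le|a^2-b^2|$. It suffices to check this for $0\le b\le a\le1$. The function $\psi(s)=1-\cos(\frac\pi2\sqrt s)$ is concave on $[0,1]$ and vanishes at $0$. With $w=\sqrt{a^2-b^2}$, it follows that

$$|\kappa|=\psi(a^2)-\psi(b^2)\le\psi(w^2)=1-\cos\tfrac{\pi w}{2}\le w,$$

where the last step uses convexity in $w$. Therefore, for all real $m,n$,

$$X^-m^2+X^+n^2\ge\kappa^2(m^2+n^2)+2|a^2-b^2|\,|mn|\ge\kappa^2(m+n)^2. \tag{11}$$

Now consider two SVDs $y=\sum_ia_i\eta_iv_i^\top$ and $y'=\sum_jb_j\eta'_jv_j'^\top$. Let $\mu_{ij}=\langle\eta_i,\eta'_j\rangle$ and $\nu_{ij}=\langle v_i,v'_j\rangle$, and let $X_{ij}^\pm,\kappa_{ij}$ refer to the pair $(a_i,b_j)$. By Bessel's inequality, the matrix with entries $(\mu_{ij}^2+\nu_{ij}^2)/2$ has row and column sums at most one. Since $F(s)=\lambda^2s^2-p(s)^2\ge0$,

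$$\begin{aligned}
&\lambda^2\|y-y'\|^2-\|p(y)-p(y')\|^2\\
&\quad=\sum_iF(a_i)+\sum_jF(b_j)-2\sum_{i,j}\big(\lambda^2a_ib_j-p(a_i)p(b_j)\big)\mu_{ij}\nu_{ij}\\
&\quad\ge\sum_{i,j}\Big[X_{ij}^-\Big(\frac{\nu_{ij}+\mu_{ij}}2\Big)^2+X_{ij}^+\Big(\frac{\nu_{ij}-\mu_{ij}}2\Big)^2\Big].
\end{aligned}$$

By (11), the last sum is at least $\sum_{i,j}\kappa_{ij}^2\nu_{ij}^2=\|q(y)-q(y')\|^2$. ∎

### 3.3. Arbitrary data: removing the auxiliary coordinates

We now have to return to $\mathcal H^r$. A fixed isometry from $\mathcal H\oplus\mathbb R^r$ into $\mathcal H$ is not suitable, because it would also move data that need no correction. We use an isometry that depends on the data.

**Lemma 3.** *There is an $8$-Lipschitz map $\Pi:\mathcal H^r\oplus\mathbb R^{r\times r}\to\mathcal H^r$ such that, for all $(y,z)$,*

$$\mathbb K_{\Pi(y,z)}=\mathbb K_y+z^\top z,\qquad\|\Pi(y,z)-y\|\le2\|z\|. \tag{12}$$

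The proof locates the correction by means of the accumulated mass of the data, a device familiar from retractions onto spheres in function spaces [13,14]. Inequality (16) below is a form of the identity of Efron and Johnstone [19] that expresses Fisher information through the hazard rate.

**Proof:** *Construction.* Let $\mathcal G$ be a copy of $\mathcal H$. The spaces $\mathcal H$ and $L^2([0,\infty);\mathcal G)$ have the same Hilbert dimension, and we identify them. Thus $y$ is a function of $t\ge0$ with values in $\mathcal G^r$. Fix a linear isometry $S:\mathcal G\oplus\mathbb R^r\to\mathcal G$, and let it act on $r$-tuples column by column.

Set $\Pi(y,0)=y$. For $z\ne0$, define

$$d=\tfrac38\|z\|,\qquad u(t)=\sqrt{1+\frac{\|y(t)\|^2}{d^2}},\qquad M(t)=\int_0^tu^2,\qquad g=ue^{-M/2}.$$

Since $M(t)\ge t$, we have $\int_0^\infty g^2=1$. In fact, $g^2$ is the probability density with hazard rate $u^2$. Let

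$$Z=\int_0^\infty g(t)y(t)\,dt,\qquad W=S(Z,z),\qquad\Pi(y,z)=y+g\,(W-Z). \tag{13}$$

Each component of $y-gZ$ is orthogonal to the subspace $g\,\mathcal G$. Hence

$$\mathbb K_y=\mathbb K_{y-gZ}+\mathbb K_Z,\qquad\mathbb K_{\Pi(y,z)}=\mathbb K_{y-gZ}+\mathbb K_W.$$

As $\mathbb K_W=\mathbb K_Z+z^\top z$, the identity in (12) follows.

Let $\Phi(t)=d^{-1}\int_t^\infty gy$. From $\|y(t)\|\le d\,u(t)$ we get

$$\|\Phi(t)\|\le\int_t^\infty u^2e^{-M/2}=2e^{-M(t)/2}. \tag{14}$$

In particular $\zeta:=\|\Phi(0)\|=\|Z\|/d\le2$, and

$$\|W-Z\|\le\|Z\|+\|W\|=\omega d,\qquad\omega:=\zeta+\sqrt{\zeta^2+\tfrac{64}9}\le\tfrac{16}3. \tag{15}$$

This proves the inequality in (12). It also shows that $\Pi$ is continuous at the points where $z=0$.

*Reduction to a derivative bound.* Consider a segment $(y+s\dot y,z+s\dot z)$, and write $\alpha=\|\dot y\|$, $\beta=\|\dot z\|$. Dots denote derivatives in $s$, and primes denote derivatives in $t$. On a compact interval where $z+s\dot z\ne0$, both $|g(t)|$ and $|\dot g(t)|$ are bounded by a constant times

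$$(1+\|y(t)\|+\|\dot y(t)\|)e^{-t/2},$$

which is square integrable. By dominated convergence, $s\mapsto g$ is continuously differentiable in $L^2$ on such an interval, and hence so is $s\mapsto\Pi$. The second coordinate of the segment either vanishes identically or vanishes at most once. By continuity, it therefore suffices to prove $\|\dot\Pi\|\le8\sqrt{\alpha^2+\beta^2}$ at points with $z\neq0$.

*Variation of $g$.* We have $|\dot d|\le3\beta/8$ and

$$d\,\dot u=\xi-\dot d\,\chi u,\qquad\xi(t)=\frac{\langle y(t),\dot y(t)\rangle}{d\,u(t)},\qquad\chi=1-u^{-2}.$$

Here $\|\xi\|\le\alpha$ in $L^2$, and $0\le\chi\le1$. Moreover $\dot g=\mathcal L\dot u$, where

$$\mathcal Lw=e^{-M/2}(w-uJ_w),\qquad J_w(t)=\int_0^tuw.$$

For locally square integrable $w$, one checks that $(\mathcal Lw)^2=e^{-M}w^2-(e^{-M}J_w^2)'$. Integrating over $[0,T]$ and letting $T\to\infty$ gives

$$\|\mathcal Lw\|^2\le\int_0^\infty e^{-M}w^2. \tag{16}$$

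Thus $\|\mathcal L\xi\|\le\alpha$ and $\|\mathcal L(\chi u)\|\le1$, so that $d\|\dot g\|\le\alpha+3\beta/8$. By (15),

$$\|\dot g\,(W-Z)\|\le\omega\alpha+2\beta. \tag{17}$$

*Variation of $Z$.* Write $\dot Z=Z_1+Y$, where $Z_1=\int_0^\infty g\dot y$ and

$$Y=\int_0^\infty\dot g\,y=\frac1d\int_0^\infty(\mathcal L\xi)\,y-\frac{\dot d}{d}\int_0^\infty\mathcal L(\chi u)\,y. \tag{18}$$

Fubini's theorem applies to the first term, because the absolute double integral involved is at most $2\int_0^\infty g|\xi|$. It shows that this term equals $\int_0^\infty\xi B$, with $B=e^{-M/2}y/d-u\Phi$. Using $\Phi'=-gy/d$ and (14), we have, for almost every $t$,

$$\|B\|^2=e^{-M}\frac{\|y\|^2}{d^2}+(\|\Phi\|^2)'+u^2\|\Phi\|^2\le5g^2+(\|\Phi\|^2)'.$$

The right-hand side has integral $5-\zeta^2$. So the first term of (18) has norm at most $\alpha\sqrt{5-\zeta^2}$.

For the second term, note that $|\mathcal L(\chi u)|=g\,|\chi-\int_0^t\chi u^2|\le g\max\{1,M\}$. The substitution $m=M(t)$ gives

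$$\frac1d\int_0^\infty|\mathcal L(\chi u)(t)|\,\|y(t)\|\,dt\le\int_0^\infty e^{-m/2}\max\{1,m\}\,dm=2+4e^{-1/2}<\frac92.$$

Consequently,

$$2\|Y\|\le2\sqrt{5-\zeta^2}\,\alpha+\tfrac{27}8\beta. \tag{19}$$

*Conclusion.* Differentiating (13) yields

$$\dot\Pi=\Big[\dot y+g\big(S(Z_1,\dot z)-Z_1\big)\Big]+\dot g\,(W-Z)+g\big(S(Y,0)-Y\big).$$

The argument that gave the identity in (12) shows that the square bracket has norm $\sqrt{\alpha^2+\beta^2}$. The other two terms are orthogonal to each other, since $\int_0^\infty g\dot g=0$, and the last one has norm at most $2\|Y\|$. By (17), (19) and the Cauchy–Schwarz inequality, the squared norm of their sum is at most

$$\Big(\omega^2-4\zeta^2+24+\frac{729}{64}\Big)(\alpha^2+\beta^2).$$

Finally, (15) gives

$$\omega^2-4\zeta^2=\frac{128}9-\Big(\frac{64}{9\omega}\Big)^2\le\frac{112}9.$$

Since $112/9+24+729/64<49$, we obtain $\|\dot\Pi\|\le(1+7)\sqrt{\alpha^2+\beta^2}$. ∎

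### 3.4. The overall estimator

For $\delta>0$, define

$$T_\delta(y)=\delta\,\Pi\big(p(y/\delta),\,q(y/\delta)\big),\qquad R_\delta(y)=T_\delta(y)\,|T_\delta(y)|^{-1}. \tag{20}$$

By (10), Lemmas 2 and 3, and the inequality $8\lambda<15$,

$$|T_\delta(y)|\succeq\delta I,\qquad\|T_\delta(y)-T_\delta(y')\|\le15\|y-y'\|. \tag{21}$$

So $R_\delta(y)$ is well defined, and it is the optimizer of (2) for the data $T_\delta(y)$.

On $[0,1]$ we have $0\le q\le1$ and $0\le p(s)-s\le0.22$, the maximum of $p(s)-s$ being attained where $\cos(\pi s/2)=2/\pi$. Both $q(s)$ and $p(s)-s$ vanish for $s\ge1$. By (12),

$$\|T_\delta(y)-y\|\le(0.22+2)\,\delta\sqrt{k_\delta(y)}\le\delta\sqrt{5k_\delta(y)}. \tag{22}$$

## 4. Theoretical analysis of the orthonormal estimator

Two questions are addressed in this section.

(Q1): How accurate and how stable is $R_\delta$?

(Q2): Can another estimator do substantially better?

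The first is answered by our main result.

**Theorem 1.** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space, $r\ge1$ and $\delta>0$. The map $R_\delta:\mathcal H^r\to\mathcal D$ has the following properties.*

*(a) If $k_\delta(y)=0$, then $R_\delta(y)$ is the unique optimizer of (2).*

*(b) For every $y\in\mathcal H^r$,*

$$\|R_\delta(y)-y\|^2\le\operatorname{dist}(y,\mathcal D)^2+5\delta\,k_\delta(y).$$

*(c) For all $y,y'\in\mathcal H^r$,*

$$\|R_\delta(y)-R_\delta(y')\|\le\frac{15}\delta\|y-y'\|.$$

*In particular, $y^n\to y$ implies $R_\delta(y^n)\to R_\delta(y)$, whatever the rank of $y$.*

*(d) For $0<\varepsilon\le1$, the map $R_{\varepsilon/4}$ is $\varepsilon$-optimal and $(60/\varepsilon)$-Lipschitz.*

**Proof:** If $k_\delta(y)=0$, then $T_\delta(y)=y$ by (22), which gives (a). By (21), Lemma 1 applies to $x=T_\delta(y)$ and $\mathcal C=\{I\}$ with $\theta=\delta$. Then (b) follows from (8) and (22), while (c) follows from (7) and (21).

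For (d), let $\delta=\varepsilon/4$. By (3), $\operatorname{dist}(y,\mathcal D)^2\ge(1-\delta)^2k_\delta(y)$. Moreover,

$$(2\varepsilon+\varepsilon^2)(1-\delta)^2\ge\varepsilon(2+\varepsilon)\Big(1-\frac\varepsilon2\Big)\ge\frac{3\varepsilon}2\ge5\delta.$$

Hence the right-hand side in (b) is at most $(1+\varepsilon)^2\operatorname{dist}(y,\mathcal D)^2$. ∎

If the limit $y$ is linearly independent, one can choose $\delta$ below its smallest singular value. Then $R_\delta(y^n)$ is eventually the exact optimizer, so Theorem 1 contains the convergence statement of [1] at every limit where that statement holds. Note also that $R_1$ is a $15$-Lipschitz retraction of $\mathcal H^r$ onto $\mathcal D$, for every $r$.

We turn to (Q2). The proof adapts the fixed point argument used to bound retraction constants of spheres from below [13].

**Theorem 2.** *Let $R:\mathcal H^r\to\mathcal D$ be $L$-Lipschitz, and let $\delta,\varepsilon>0$.*

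*(i) If $R$ has property (a) of Theorem 1, then $L\ge(\pi+1)/\delta$.*

*(ii) If $\|R(y)-y\|^2\le\operatorname{dist}(y,\mathcal D)^2+5\delta r$ for all $y$, then $L\ge4/(5\delta)$.*

*(iii) If $R$ is $\varepsilon$-optimal, then $L\ge1+2/\varepsilon$.*

*If instead $r\le\dim\mathcal H<\infty$, no continuous map $R:\mathcal H^r\to\mathcal D$ satisfies any of these three hypotheses.*

**Proof:** For $0<t<1/L$, the contraction $-tR$ has a fixed point $y$. Set $f=R(y)$, so that $y=-tf$. All the singular values of $y$ equal $t$, its optimizer is $-f$, and

$$\|R(y)-y\|=(1+t)\sqrt r,\qquad\operatorname{dist}(y,\mathcal D)=|1-t|\sqrt r. \tag{23}$$

In case (i) we must have $t<\delta$, and $R(-\delta f)=-f$. The segment from $-tf$ to $-\delta f$ has length $(\delta-t)\sqrt r$. Its image joins antipodal points on the sphere of radius $\sqrt r$, so it has length at least $\pi\sqrt r$. Thus $L(\delta-t)\ge\pi$, and we let $t\uparrow1/L$.

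In case (ii), (23) gives $4t\le5\delta$ for all $t<1/L$.

In case (iii), it gives $1+t\le(1+\varepsilon)|1-t|$ for all $t<1/L$. This inequality fails for $\varepsilon/(2+\varepsilon)<t\le1$, so $1/L\le\varepsilon/(2+\varepsilon)$.

In finite dimension, Brouwer's theorem provides a fixed point of $-tR$ for every $t>0$ and every continuous $R$. The choices $t=\delta$, $t=2\delta$ and $t=1$ contradict the three hypotheses, respectively. ∎

## 5. Other orthogonality models

### 5.1. First extension: convex constraints on the Gram matrix

Sometimes only certain pairs of tasks are known to be orthogonal, or only bounds on norms and inner products are available. Such information defines a closed convex set $\mathcal C$.

**Theorem 3.** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space, let $\mathcal C$ be a nonempty closed convex set of positive semi-definite $r\times r$ matrices, and let $\delta>0$. The map $R=P_{\mathcal C}\circ T_\delta$ returns the unique nearest point of $\mathcal D_{\mathcal C}$ when $k_\delta(y)=0$. For all $y,y'\in\mathcal H^r$,*

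$$\|R(y)-y\|\le\operatorname{dist}(y,\mathcal D_{\mathcal C})+2\delta\sqrt{5k_\delta(y)},$$

$$\|R(y')-R(y)\|\le\frac{30\,\|R(y)\|_{\rm op}}{\delta}\,\|y'-y\|.$$

**Proof:** The first two claims follow from Lemma 1, (9) and (22). By (21), every $\theta>0$ with $\theta\|R(y)\|_{\rm op}\le\delta$ is admissible in Lemma 1 for $x=T_\delta(y)$. The last claim then follows from (7), after dropping $\theta'$. ∎

### 5.2. Second extension: orthogonal functions with unknown norms

The learning problem in [1, Section 2] does not prescribe the norms of the tasks. Its feasible set is

$$\mathcal D_\perp=\{f\in\mathcal H^r:\langle f_i,f_j\rangle=0\ \text{ for }i\ne j\}.$$

For this set, the constants can be made independent of the sizes of the tasks as well as of their number.

**Theorem 4.** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space, $r\geq1$ and $0<\delta\le1$. There is a $(10\delta)$-optimal map $R^\perp_\delta:\mathcal H^r\to\mathcal D_\perp$ that is $(52/\delta)$-Lipschitz. It returns the unique nearest point whenever all the $y_i$ are nonzero and all the singular values of $(y_i/\|y_i\|)_{i=1}^r$ are at least $\delta$.*

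*Conversely, if $r\ge2$ and $0<\varepsilon\le1$, every $\varepsilon$-optimal $L$-Lipschitz map into $\mathcal D_\perp$ has $L\ge1/(5\varepsilon)$.*

**Proof:** We use the Araki–Yamagami inequality [20],

$$\big\||y|-|y'|\big\|\le\sqrt2\,\|y-y'\|. \tag{24}$$

Let $\mathcal C$ consist of the nonnegative diagonal matrices. Set

$$N=N(y)=\operatorname{diag}(\|y_1\|,\dots,\|y_r\|),\qquad z=(\delta N-|y|)_+,\qquad x=\Pi(y,z),$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. It suffices to define $R^\perp_\delta$ and prove the bounds on the dense set where $N\succ0$, since they extend by continuity.

We have $2|x|^2=2|y|^2+2z^2\succeq(|y|+z)^2$. Monotonicity of the matrix square root gives

$$\sqrt2\,|x|\succeq|y|+z\succeq\delta N. \tag{25}$$

We can therefore define $f=R^\perp_\delta(y)=P_{\mathcal C}(x)$. Since $z^2\preceq(\delta N-|y|)^2$ and $|y|$ has nonnegative diagonal,

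$$\|x_i\|^2=\|y_i\|^2+[z^2]_{ii}\le(2+\delta^2)\|y_i\|^2\le3\|y_i\|^2.$$

Rescaling a component of $f$ preserves feasibility, so $\|f_i\|^2=\langle f_i,x_i\rangle$ and $\|f_i\|\le\|x_i\|$. As $|f|$ is diagonal, $|f|\preceq\sqrt3\,N$. By (25), the constant $\theta=\delta/\sqrt6$ is admissible in Lemma 1.

The map $N$ is $1$-Lipschitz. So is $(\cdot)_+$, being the projection onto a closed convex cone. By (24), $y\mapsto z$ is $(1+\sqrt2)$-Lipschitz. Lemma 3 and (7) then bound the Lipschitz constant of $R^\perp_\delta$ by

$$\frac{\sqrt6}{\delta}\cdot8\sqrt{1+(1+\sqrt2)^2}<\frac{52}\delta.$$

Next, $\delta N-|y|\preceq\delta(N-|y|)$, so monotonicity of the eigenvalues gives $\|z\|\le\delta\,\|N-|y|\|$. The map $y\mapsto N(y)-|y|$ is $(1+\sqrt2)$-Lipschitz and vanishes on $\mathcal D_\perp$. By (12),

$$2\|x-y\|\le4\|z\|\le4(1+\sqrt2)\,\delta\operatorname{dist}(y,\mathcal D_\perp)\le10\,\delta\operatorname{dist}(y,\mathcal D_\perp).$$

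Together with (9), this proves $(10\delta)$-optimality. The condition on the normalized data means $\mathbb K_y\succeq\delta^2N^2$. It implies $|y|\succeq\delta N$, hence $z=0$ and $x=y$.

For the converse, let $R$ be $\varepsilon$-optimal and $L$-Lipschitz. It fixes $\mathcal D_\perp$, so $L\ge1$. Take a unit vector $e\in\mathcal H$ and consider the isometric family of data

$$y(w)=\Big(\frac{e+w}{\sqrt2},\ \frac{e-w}{\sqrt2},\ 0,\dots,0\Big),\qquad w\in\mathcal H.$$

For $f\in\mathcal H^r$, let $f_\pm=(f_1\pm f_2)/\sqrt2$. Then $f_1\perp f_2$ exactly when $\|f_+\|=\|f_-\|$. It follows that $\operatorname{dist}(y(w),\mathcal D_\perp)^2=(1-\|w\|)^2/2$.

For $0<t<1/L$, the contraction principle gives $w$ such that $w=-tf_-$, with $f=R(y(w))$. Writing $m=\|f_\pm\|$, we obtain from $\varepsilon$-optimality

$$(1-m)^2+(1+t)^2m^2\le\tfrac12(1+\varepsilon)^2(1-tm)^2.$$

If $tm>2$, the left-hand side is at least $4t^2m^2$ and the right-hand side is at most $2t^2m^2$, which is impossible. So $tm\le2$, and the right-hand side is at most $(1+3\varepsilon)/2$. Minimizing the left-hand side over $m$ and using $t\le1$ gives

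$$\frac{1+3\varepsilon}2\ge\frac{(1+t)^2}{1+(1+t)^2}\ge\frac12\Big(1+\frac{3t}5\Big).$$

Hence $t\le5\varepsilon$ for every $t<1/L$, which completes the proof. ∎

## 6. Conclusions

Nearest orthonormal systems need not converge when the limit of the data is linearly dependent. In an infinite-dimensional real Hilbert space, a relative loss $\varepsilon\in(0,1]$ in the objective restores convergence at every limit while the constraints remain exact. The best possible Lipschitz constant lies between $1+2/\varepsilon$ and $60/\varepsilon$, for any number of tasks. The order $1/\varepsilon$ is also optimal for two or more orthogonal tasks of unknown norms.

The numerical constants are not claimed to be sharp. As in the optimization problem of [1], the estimates belong to the space $\mathcal H$ that defines orthogonality. For well-conditioned data, the estimates (20) are linear combinations of the preliminary ones, so they stay in any reproducing kernel Hilbert space containing those. Preserving such smoothness for ill-conditioned data is not addressed here.
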